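\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assumptions}{Assumptions}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\gap}{\mathcal{E}_{\mathrm{gap}}}
\newcommand{\Vol}{\mathrm{Vol}(\mathcal{U})}
\newcommand{\MI}{\mathcal{I}}

\title{Understanding the Testing Gap of the Cross-Entropy\\ Through a Single Moment Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cross-entropy of a trained classifier is estimated from a finite testing set. Vera, Piantanida and Rey Vega (2019) bounded the error of this estimate in terms of a mutual information, a Hellinger distance and a quantization error. We give a short, self-contained proof of their theorem with the same constants. A triangle inequality controls all moments of the loss, and one application of Bernstein's inequality finishes the argument. The remainder becomes explicit, and when the representation space has volume at least one, the mutual information term can be deleted. The proof covers every case of the original statement except a degenerate one, with volume below one and zero mutual information. There we show that the statement is false as printed, and we prove a corrected form.
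\end{abstract}

\section{Introduction}

Many classifiers consist of a randomized encoder, which turns an input $X$ into a representation $U$, and a decoder, which assigns probabilities to the labels given $U$. The mutual information between $X$ and $U$ is often proposed as a measure of their complexity. \citet{shamir} used it to control the estimation error of information quantities on finite alphabets. Combining that analysis with the quantization idea of \citet{xu}, \citet[Theorem~1]{vera19} gave a high-probability bound on the gap between the empirical and the expected cross-entropy of a given classifier. A later paper \citep{vera20} keeps the quantization and adds a covering argument to treat the gap on the training set, a different problem that we do not consider.

The only earlier proof of the 2019 theorem that we know is the original one. It replaces the decoder by an ideal decoder, splits the resulting gap into three entropy differences and a divergence, and estimates these separately. It uses eleven lemmas, six of them stated without proof, including three different concentration inequalities.

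\subsection{Our Contribution}

We treat the empirical cross-entropy as the average of a single real random variable and bound the moments of that variable. If the label were drawn from the decoder itself, a loss of size $w$ would be incurred by each label with probability $e^{-w}$, so the moments would be bounded in terms of the number of labels alone. The label actually follows another law, and the triangle inequality in $L^2$ shows that the price of this change is a Hellinger distance. Bernstein's inequality then gives a bound (Theorem~\ref{thm:strong}) that implies the theorem of Vera et al.\ (Theorem~\ref{thm:main}) by comparison of constants. No entropy or empirical distribution has to be estimated.

The ingredients have precedents. The quantization step is that of \citet{xu} and \citet{vera19}. \citet{zhao19,zhao20} proved Bernstein-type inequalities for the log-likelihood of a correctly specified discrete law, uniformly in that law; our Lemma~\ref{lem:own} is a variant of the moment estimate in \citet{zhao19}, with the constant needed here. Obtaining Bernstein's condition from the Hellinger distance is classical for log-likelihood ratios \citep{ghosal}, and \citet{kaji} gives a recent characterization. The Hellinger change of measure is also a standard device; see, e.g., \citet{foster} for a similar inequality. Our contribution is to combine these ideas so that they replace the whole entropy analysis. Everything we use is proved below, including Bernstein's inequality.

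Section~\ref{sec:model} fixes the model and Section~\ref{sec:bounds} states the bounds. Section~\ref{sec:examples} gives two examples concerning the original statement and proof, and Section~\ref{sec:end} concludes. The complete proof is in the Appendix.

\section{Representation Model and Testing Gap}\label{sec:model}

Let $(X,Y)\sim p_{XY}$ take values in $\mathcal{X}\times\mathcal{Y}$, where $\mathcal{Y}$ is a set of $m<\infty$ labels. The testing set $\mathcal{S}_n=\{(X_i,Y_i)\}_{i=1}^n$ consists of independent copies of $(X,Y)$. We are given an encoder $q_{U|X}$ with values in a space $\mathcal{U}$ and a decoder $Q_{\hat Y|U}$, abbreviated to $Q$. Their cross-entropy loss is
\[
\ell(x,y)\coloneqq\E_{q_{U|X}}\big[-\log Q(y|U)\,\big|\,X=x\big].
\]
We write $\MI\coloneqq\MI(p_X;q_{U|X})$ for the mutual information between the input and its representation.

\begin{defn}[Testing gap]
$\displaystyle\gap\coloneqq\Big|\frac1n\sum_{i=1}^n\ell(X_i,Y_i)-\E\,\ell(X,Y)\Big|$.
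\end{defn}

\begin{defn}[Quantization]
For each $K\in\mathbb{N}$ and $y\in\mathcal{Y}$, fix a partition $\{\mathcal{K}_k^{(y)}\}_{k=1}^K$ of $\mathcal{X}$ with centroids $\{x^{(k,y)}\}_{k=1}^K$. Set
\[
\epsilon(K)\coloneqq\max_{k,y}\sup_{x\in\mathcal{K}_k^{(y)}}\big|\ell(x,y)-\ell(x^{(k,y)},y)\big|,
\qquad
r(K)\coloneqq\frac{1}{\min_{k,y}\mathbb{P}\big(X\in\mathcal{K}_k^{(y)}\big)}\geq1 .
\]
Define a marginal $q_U^D$ and a conditional law $Q^D$ by
\begin{equation}\label{eq:joint}
q_U^D(u)\,Q^D(y|u)=\sum_{k=1}^Kq_{U|X}(u|x^{(k,y)})\,\mathbb{P}\big(X\in\mathcal{K}_k^{(y)},\,Y=y\big).
\end{equation}
The Hellinger distance $H_K=\mathcal{D}_{\mathrm{HL}}(Q^D\|Q\,|\,q_U^D)$ is given by
\[
H_K^2\coloneqq\frac12\,\E_{q_U^D}\sum_{y\in\mathcal{Y}}\Big(\sqrt{Q^D(y|U)}-\sqrt{Q(y|U)}\Big)^2 .
\]
\end{defn}

\begin{rem}
As in \citet[Section~3]{vera19}, the encoder and decoder are arbitrary but fixed before $\mathcal{S}_n$ is drawn. They may have been trained on any distribution.
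\end{rem}

\section{Bounds on the Gap}\label{sec:bounds}

We work under the hypotheses of the original theorem.

\begin{assumptions}\label{ass}
The volume $\Vol$, which means the cardinality when $\mathcal{U}$ is discrete, is finite. Moreover, $P_Y(y_{\min})\coloneqq\min_yP_Y(y)>0$ and $\eta\coloneqq\inf_{y,u}Q(y|u)>0$.
\end{assumptions}

The constants are also the original ones:
\begin{gather*}
A_\delta\coloneqq\sqrt2\,B_\delta,\qquad
B_\delta\coloneqq1+\sqrt{\log\frac{m+4}{\delta}},\qquad
D_\delta\coloneqq\eta^{-1/4}\sqrt{\frac{8(m+4)}{\delta}},\\
C_\delta\coloneqq2e^{-1}\Vol+B_\delta\sqrt m\,\log\frac{\Vol}{P_Y(y_{\min})}.
\end{gather*}

\begin{thm}[The bound of Vera et al., with explicit remainder]\label{thm:main}
Under Assumptions~\ref{ass}, let $n\geq1$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\gap\leq\inf_{K\in\mathbb{N}}\left\{2\epsilon(K)+A_\delta\sqrt{\MI}\,\frac{\log n}{\sqrt n}\,r(K)+\frac{D_\delta H_K+C_\delta}{\sqrt n}\right\}+R_n,
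\end{equation}
where
\[
R_n\coloneqq\frac{9\log(2/\delta)}{n}+\frac{B_\delta\,\rho_n}{\sqrt n},
\qquad
\rho_n\coloneqq\max\Big\{0,\ \sqrt m\,\log\frac1{\Vol}-\sqrt{2\MI}\,\log n\Big\}.
\]
If $\Vol\geq1$, then $\rho_n=0$ for all $n$. If $\MI>0$, then $\rho_n=0$ for all large $n$. In both cases $R_n=\mathcal{O}(1/n)$.
\end{thm}

The original statement is \eqref{eq:main} with $\mathcal{O}(\log(n)/n)$ in place of $R_n$. It therefore follows whenever $\Vol\geq1$ or $\MI>0$. Section~\ref{sec:volume} gives a counterexample to it in the remaining case. We deduce Theorem~\ref{thm:main} from the following stronger inequality.

\begin{thm}[Bound without mutual information]\label{thm:strong}
Suppose only that $\eta>0$, and let $n\geq1$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:strong}
\gap\leq\inf_{K\in\mathbb{N}}\left\{2\epsilon(K)+\Big(\sqrt m\,\log m+\sqrt{32}\,\eta^{-1/4}H_K\Big)\sqrt{\frac{\log(2/\delta)}{n}}\right\}+\frac{9\log(2/\delta)}{n}.
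\end{equation}
\end{thm}

Both theorems are proved in Appendix~\ref{app:proof}. We comment on the terms in turn.
\begin{itemize}
\item $\MI$ and $r(K)$: If $\Vol\geq1$, which includes every discrete $\mathcal{U}$, the proof gives \eqref{eq:main} with the mutual information term deleted. That term serves only to offset a negative value of $\log\Vol$ in $C_\delta$.
\item $H_K$: Its coefficient grows like $\sqrt{\log(1/\delta)}$ in \eqref{eq:strong}, compared with $1/\sqrt\delta$ in \eqref{eq:main}.
\item $R_n$: If $\Vol\geq1$, it depends only on $n$ and $\delta$. This does not follow from simply applying Hoeffding's inequality to $0\leq\ell\leq\log(1/\eta)$. The resulting bound is eventually absorbed by the mutual information term, but only if $\MI>0$, and only beyond a sample size that depends on $\MI$ and $\eta$.
\end{itemize}

\section{Two Examples}\label{sec:examples}

These examples are not needed for the proofs. In both, $X$ is uniform on $[0,1]$ and $Y$ is an independent fair bit.

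\subsection{Small Volume: The Exceptional Case}\label{sec:volume}

Take $\mathcal{U}=[0,1/8]$, the decoder $Q\equiv1/2$ and any encoder. Use $K=1$ with centroid $1/2$ for both labels. Then $\gap=\epsilon(1)=H_1=0$ and $r(1)=1$, while
\[
C_\delta=\frac1{4e}-\sqrt2\,B_\delta\log4<0.
\]
Any remainder for which \eqref{eq:main} holds is therefore at least $(|C_\delta|-A_\delta\sqrt{\MI}\log n)/\sqrt n$. If the encoder ignores its input, then $\MI=0$ and this is not $\mathcal{O}(\log(n)/n)$. Letting $\MI\downarrow0$ also shows that, for small volumes, the constant in the $\mathcal{O}$ term must depend on the encoder, as ours does. When $\Vol<1$ and $\MI=0$, the term $\rho_n$ corrects the statement by replacing $\Vol$ with $1$ inside the logarithm in $C_\delta$.

\subsection{Centroids: Quantization Can Increase Information}

The original proof ends by bounding the mutual information under the quantized input law by $\MI$. This comparison can fail. Use the cells $[0,1/2)$ and $[1/2,1]$ with centroids $1/4$ and $3/4$ for both labels, and let $U$ be the indicator of $|X-1/4|<\gamma$, where $0<\gamma<1/4$. Under the quantized law the mutual information is $\log2$. However, $\MI$ is the entropy of a Bernoulli$(2\gamma)$ variable, which tends to $0$ with $\gamma$. Our proof needs no such comparison.

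\section{Summary and Concluding Remarks}\label{sec:end}

The testing gap of a fixed classifier is controlled by one moment bound, which involves only the number of labels and the Hellinger term of the decoder. This proves the theorem of \citet{vera19} with its original constants and a smaller remainder, and corrects it in one degenerate case. The fact that the mutual information term can be removed concerns this particular bound. It does not decide whether mutual information is useful as a regularizer during training.

\newpage
\appendix
\begin{center}{\LARGE\textbf{Appendix}}\end{center}

\subsubsection*{Notation and conventions}

Logarithms are natural, all sets and maps are measurable, and $0\cdot\infty=0$. We put
\[
t\coloneqq\log\frac2\delta,\qquad v\coloneqq\frac m2\log^2m,\qquad M_j\coloneqq\frac{j!}{2}\,9^{j-2}\quad\text{for integers }j\geq2 .
\]

\section{Proof of Theorems \ref{thm:main} and \ref{thm:strong}}\label{app:proof}

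If $m=1$, the loss vanishes and Theorem~\ref{thm:strong} is trivial, so in proving it we assume $m\geq2$. We take moments of the loss about the point $1/3$. This shift is needed only to reach the stated constant when $m=2$. For $s\in(0,1]$ and $b\geq1$,
\begin{equation}\label{eq:point}
\big|\log s+\tfrac13\big|^j\leq j!\,b^js^{-1/b}.
\end{equation}
Indeed, with $w=-\log s\geq0$, the left side is at most $\max\{1,w^j\}$, and $(w/b)^j/j!\leq e^{w/b}$.

We first consider a label drawn from the decoder itself.

\begin{lemma}\label{lem:own}
For every positive probability vector $(p_y)_{y\in\mathcal{Y}}$ and every $j\geq2$,
\[
\sum_yp_y\big|\log p_y+\tfrac13\big|^j\leq M_j\,v .
\]
\end{lemma}

\begin{proof}
Note that $\log^22>0.48$. For $j\geq3$, inequality \eqref{eq:point} with $b=1$ bounds the sum by $m\,j!$, which is at most $M_jv$ because $\frac94\log^22>1$.

For $j=2$ we need $\sum_yf(p_y)\leq v$, where $f(s)=s(\log s+\frac13)^2$. Since $f'(s)=(\log s+\frac13)(\log s+\frac73)$, the function $f$ increases up to $e^{-7/3}\approx0.097$, decreases up to $e^{-1/3}$, and then increases to $f(1)=\frac19$. Hence $f\leq4e^{-7/3}<0.39$. This settles $m\geq3$, where $v>m/2$.

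For $m=2$, let $s\leq\frac12$ be the smaller probability. We have $f(0.05)<0.36$ and $f(0.5),f(0.95)<0.08$. By the monotonicity just described, $f(s)+f(1-s)$ is at most $0.36+\frac19$ if $s\leq0.05$, and at most $0.39+0.08$ otherwise. Both numbers are below $0.48<v$.
\end{proof}

Next we pass to the actual label. Fix $K$, let $\tilde X\coloneqq x^{(k,Y)}$ when $X\in\mathcal{K}_k^{(Y)}$, and set
\[
Z\coloneqq\ell(\tilde X,Y)-\tfrac13,\qquad\sigma\coloneqq\sqrt v+4\eta^{-1/4}H_K .
\]

\begin{lemma}\label{lem:moment}
$\E|Z|^j\leq M_j\,\sigma^2$ for every $j\geq2$.
\end{lemma}

\begin{proof}
Let $g(u,y)=|\log Q(y|u)+\frac13|^j$, and write $\|F\|^2=\E_{q_U^D}\sum_yF(U,y)^2$. Given $(X,Y)$, draw $\tilde U$ from $q_{U|X}(\cdot|\tilde X)$. Then $(\tilde U,Y)$ has the law \eqref{eq:joint}, and $Z=-\E[\log Q(Y|\tilde U)+\frac13\mid X,Y]$. By Jensen's inequality and the triangle inequality,
\[
\sqrt{\E|Z|^j}\leq\sqrt{\E\,g(\tilde U,Y)}=\big\|\sqrt{gQ^D}\big\|
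\leq\big\|\sqrt{gQ}\big\|+\sqrt{\sup g}\;\big\|\sqrt{Q^D}-\sqrt Q\big\| .
\]
Lemma~\ref{lem:own}, applied to $Q(\cdot|u)$ for each $u$, gives $\|\sqrt{gQ}\|\leq\sqrt{M_jv}$. Inequality \eqref{eq:point} with $b=2$ gives $\sup g\leq j!\,2^j\eta^{-1/2}\leq8M_j\eta^{-1/2}$. The last norm equals $\sqrt2H_K$. The right side is therefore at most $\sqrt{M_j}\,\sigma$.
\end{proof}

It remains to apply Bernstein's inequality and compare constants.

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Let $Z_i$ be the value of $Z$ at $(X_i,Y_i)$. Replacing $X$ by $\tilde X$ changes the loss, and hence both its average and its expectation, by at most $\epsilon(K)$. By Lemma~\ref{lem:moment} and Bernstein's inequality (Lemma~\ref{lem:bernstein} with $c=9$), with probability at least $1-\delta$,
\[
\gap\leq2\epsilon(K)+\Big|\frac1n\sum_{i=1}^nZ_i-\E Z\Big|
\leq2\epsilon(K)+\sigma\sqrt{\frac{2t}{n}}+\frac{9t}{n}\eqqcolon\beta(K).
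\]
The numbers $\beta(K)$ are deterministic, and their infimum is the right side of \eqref{eq:strong}. The distribution function of $\gap$ is right-continuous and is at least $1-\delta$ at every $\beta(K)$, so it is at least $1-\delta$ at $\inf_K\beta(K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $t\leq1/\delta$, we have $\sqrt{32t}\,\eta^{-1/4}\leq D_\delta$. Since $\sqrt t\leq B_\delta$, $m\leq1/P_Y(y_{\min})$ and $r(K)\geq1$, we have
\[
\sqrt{tm}\,\log m\leq C_\delta+B_\delta\sqrt m\,\log\frac1{\Vol}
\leq C_\delta+A_\delta\sqrt{\MI}\,\log(n)\,r(K)+B_\delta\rho_n .
\]
Substituting these two estimates into \eqref{eq:strong} gives \eqref{eq:main}.
\end{proof}

\section{Auxiliary Result}

The following is a textbook inequality \citep[Theorem~2.10]{blm}. We include its usual proof.

\begin{lemma}[Bernstein's inequality]\label{lem:bernstein}
Let $Z_1,\dots,Z_n$ be independent copies of $Z$, and let $\sigma,c,t>0$. If $\E|Z|^j\leq\frac{j!}{2}c^{j-2}\sigma^2$ for all $j\geq2$, then with probability at least $1-2e^{-t}$,
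\[
\Big|\frac1n\sum_{i=1}^nZ_i-\E Z\Big|\leq\sigma\sqrt{\frac{2t}{n}}+\frac{ct}{n}.
\]
\end{lemma}

\begin{proof}
For $0<\lambda<1/c$, the inequality $\log x\leq x-1$ and the exponential series give
\[
\log\E\,e^{\pm\lambda(Z-\E Z)}\leq\sum_{j\geq2}\frac{\lambda^j\,\E|Z|^j}{j!}\leq\frac{\sigma^2\lambda^2}{2(1-c\lambda)} .
\]
By independence and Markov's inequality, each of the two one-sided deviations of the average exceeds $\frac{\sigma^2}{2(1/\lambda-c)}+\frac{t}{n\lambda}$ with probability at most $e^{-t}$. Take $1/\lambda=c+\sigma\sqrt{n/(2t)}$.
\end{proof}

\end{document}
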